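# Asynchronous Distributed Matrix Balancing Converges at the Rate of the Spectral Gap

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how the convergence rate of the asynchronous matrix balancing algorithm of Mai and Battou depends on the matrix. Assume an irreducible nonnegative matrix, any step sizes in $(0,1)$, and bounded delays and times between updates. We prove that, after an explicit transient, the error decays at least as fast as $e^{-c\lambda t}$. Here $\lambda$ is the spectral gap of the symmetrized random walk on the balanced matrix, and $c>0$ depends only on the step sizes and the two asynchrony bounds. The earlier guaranteed rate was exponentially small in the dimension and depended on the trajectory. For a fixed common step size, we show that the order $\lambda$ is optimal for every matrix and that an exponential loss in the delay bound is unavoidable. Finally, a local filter, which needs a slot clock and the asynchrony bounds, turns the iterates into an approximate balancing within a number of slots that does not depend on the gap.**

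## I. Introduction

To balance a nonnegative $N\times N$ matrix $A$ is to find a positive diagonal $X$ for which the row sums of $XAX^{-1}$ agree with its column sums. The problem occurs in eigenvalue computation [2], in economic accounting [3], and in the allocation of resources against epidemics [4].

This paper studies the algorithm of Mai and Battou [1], in which processors apply relaxed Osborne updates at arbitrary times, using outdated values. Suppose that each coordinate is updated at least once in every $T_0$ slots and that delays are at most $T_1$. Their main theorem gives geometric convergence with ratio
$$(1-\gamma^{T'})^{1/T'},\qquad T'=NT_1+(N-1)T_0,$$
where $\gamma\le 1/2$ depends on a box containing the trajectory. This ratio is always within $2^{1-N}$ of one. Their experiments suggest that the true running time is not exponential in $N$.

*Our Contributions:* We keep the algorithm and the assumptions of [1].

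(i) We prove a global bound whose rate is a multiple of the spectral gap $\lambda$ of the balanced matrix (Theorem 1). The multiple does not depend on $N$, on $A$, or on the starting point, and the step sizes need not be small.

(ii) For a common step size, we prove lower bounds valid for every matrix (Theorem 2). With the step size, $T_0$ and $T_1$ fixed, the worst-case rate is therefore $\Theta(\lambda)$.

(iii) Since $\lambda$ can be very small, we also give a guarantee that does not involve it (Theorem 3). For fixed accuracy, step sizes and asynchrony bounds, a running maximum of the iterates is an approximate balancing after nearly linear total work.

Section II discusses earlier work, and Section III fixes the setting. Section IV contains the theorems and their proofs. Sections V and VI treat epidemic control and two examples.

## II. Related Work

Polynomial bounds for Osborne's iteration in the $\ell_p$ norms began with [5]. Altschuler and Parrilo [6] proved a nearly linear bound for random updates. Cai, Altschuler and Diakonikolas [7] showed that the cyclic method reaches relative $\ell_1$ imbalance $\epsilon$ in $O(\epsilon^{-1}\min\{\epsilon^{-1},d\}\log\kappa)$ cycles, with $d$ and $\kappa$ as in Section III. These results assume current information. Local rates without delays go back to Elfving [8].

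For the related problem of matrix scaling, Qu et al. [9] and He [10] gave global spectral bounds for the synchronous Sinkhorn iteration. He's bound involves the initial distance and the gap of the limiting matrix, as Theorem 1 does. Its proof contracts a potential under full synchronous sweeps.

Convergence of partially asynchronous relaxation for network flow problems was proved in [11], [12]. The rate in [1], which is the only one we know for this algorithm, comes from a general bound for delayed consensus [13]. Other rate analyses typically require a contraction [14], or a step size restricted in terms of the delay [12], [15]. Neither is available here.

Our proofs borrow several ideas. Comparing an asynchronous run with an auxiliary sequence is the principle of perturbed iterate analysis [16]. Our auxiliary sequence is modeled on the play operator of hysteresis theory [17], and the recursion over thresholds resembles a good-$\lambda$ argument [18]. The filter of Theorem 3 adapts the construction of super-eigenvectors from shifted iterates of a monotone homogeneous map [19].

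## III. Preliminaries

### A. Notation and terminology

Inequalities, absolute values, positive parts $(\cdot)_+$ and scalar functions act on vectors entrywise. We put $\chi(x)=e^x-1$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Time is integer valued.

### B. Problem Statement

*Assumption 1:* $A\in\mathbb R_+^{N\times N}$, $N\ge2$, has zero diagonal and a strongly connected graph.

Let $d$ be the directed diameter of this graph, $a_{\min}$ the least positive entry of $A$, and $\kappa=\sum_{i,j}a_{ij}/a_{\min}$. With $X=\mathrm{diag}(e^{\mathbf y})$, the row sums, column sums and total weight of $XAX^{-1}$ are
$$r_i(\mathbf y)=\sum_j a_{ij}e^{y_i-y_j},\qquad c_i(\mathbf y)=\sum_k a_{ki}e^{y_k-y_i},\qquad F(\mathbf y)=\sum_i r_i(\mathbf y).$$
The set $Y^*$ on which $\mathbf r=\mathbf c$ is a line $\mathbf y^\dagger+\mathbb R\mathbf 1$, and it is the set of minimizers of $F$ [1, Lemma 1], [3]. Let $F^*$ be the minimum. On every edge $a_{ij}e^{y_i^\dagger-y_j^\dagger}\le F^*\le F(\mathbf 0)$, so
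$$\max_i y_i^\dagger-\min_i y_i^\dagger\le d\log\kappa. \tag{1}$$

Osborne's map and its residual are
$$g_i(\mathbf y)=\frac12\log\frac{\sum_k a_{ki}e^{y_k}}{\sum_j a_{ij}e^{-y_j}},\qquad \rho_i(\mathbf y)=g_i(\mathbf y)-y_i=\frac12\log\frac{c_i(\mathbf y)}{r_i(\mathbf y)}.$$
The map $g$ preserves order and commutes with the addition of constants.

### C. The Balanced Network

Define
$$b_{ij}=\frac{a_{ij}e^{y_i^\dagger-y_j^\dagger}}{F^*},\qquad \pi_i=\sum_j b_{ij}=\sum_j b_{ji},\qquad P_{ij}=\frac{b_{ij}+b_{ji}}{2\pi_i}.$$
The matrix $P$ is stochastic and reversible with respect to the probability vector $\pi$. It is therefore nonexpansive in the norm $\|\mathbf x\|_\pi=(\sum_i\pi_ix_i^2)^{1/2}$. Let $1-\lambda$ be its second largest eigenvalue, so that $0<\lambda\le2$, and let $\pi_{\min}=\min_i\pi_i$.

*Normalized coordinates* are obtained by replacing $\mathbf y$ with $\mathbf y-\mathbf y^\dagger$ and $A$ with $[b_{ij}]$. Then $Y^*=\mathbb R\mathbf 1$, $F^*=1$, and $g$ maps every cube $[a,b]^N$ into itself.

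*Lemma 1:* In normalized coordinates, let $\mathbf m\in[-1,1]^N$, $\boldsymbol\rho=\boldsymbol\rho(\mathbf m)$ and $\sigma_i=\sqrt{r_i(\mathbf m)c_i(\mathbf m)}$. Then $\pi_i/e\le\sigma_i\le e\pi_i$, and for all $\mathbf s\in\mathbb R^N$:

(a) $|g(\mathbf m+\mathbf s)-g(\mathbf m)|\le 8P\chi(|\mathbf s|)$;

(b) $F(\mathbf m+\mathbf s)\le F(\mathbf m)-2\sum_i\sigma_i\sinh(s_i)\sinh(\rho_i-s_i)$;

(c) $0\le F(\mathbf m)-1\lesssim\min\{\|\mathbf m\|_\infty^2,\ \|\boldsymbol\rho\|_\pi^2/\lambda\}$.

*Proof:* The bounds on $\sigma_i$ follow from $\sigma_i^2=(\sum_jb_{ij}e^{-m_j})(\sum_kb_{ki}e^{m_k})$.

(a) We have
$$g_i(\mathbf m+\mathbf s)-g_i(\mathbf m)=\tfrac12\log\sum_kp_ke^{s_k}-\tfrac12\log\sum_jp'_je^{-s_j},$$
with probability vectors satisfying $p_k\le e^2b_{ki}/\pi_i$ and $p'_j\le e^2b_{ij}/\pi_i$. Jensen's inequality and $\log x\le x-1$ give $|\log\sum_kp_ke^{s_k}|\le\sum_kp_k\chi(|s_k|)$. The second term is bounded in the same way.

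(b) Use $e^{s_i-s_j}\le\frac12(e^{2s_i}+e^{-2s_j})$, $r_i=\sigma_ie^{-\rho_i}$ and $c_i=\sigma_ie^{\rho_i}$. These give $F(\mathbf m+\mathbf s)\le\sum_i\sigma_i\cosh(\rho_i-2s_i)$, while $F(\mathbf m)=\sum_i\sigma_i\cosh\rho_i$. Now subtract.

(c) Put $u_{ij}=m_i-m_j\in[-2,2]$, $\bar m=\sum_i\pi_im_i$ and $\mathcal E=\frac12\sum b_{ij}u_{ij}^2$. The definition of $\lambda$ gives $\mathcal E\ge\lambda\|\mathbf m-\bar m\mathbf 1\|_\pi^2$. Balance gives $\sum b_{ij}u_{ij}=0$, so
$$F(\mathbf m)-1=\sum b_{ij}(e^{u_{ij}}-1-u_{ij})\lesssim\mathcal E\le2\|\mathbf m\|_\infty^2.$$
Since $|r_i-c_i|=2\sigma_i|\sinh\rho_i|$ and $|\rho_i|\le2$, we also have
$$\mathcal E\lesssim\sum b_{ij}u_{ij}(e^{u_{ij}}-1)=\sum_i(r_i-c_i)(m_i-\bar m)\lesssim\|\boldsymbol\rho\|_\pi\sqrt{\mathcal E/\lambda}.$$
Hence $\mathcal E\lesssim\|\boldsymbol\rho\|_\pi^2/\lambda$. ■

## IV. Algorithm and Convergence Analysis

### A. Algorithm Description

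Node $i$ has a step size $\alpha_i\in(0,1)$ and a set $\mathcal T_i\subseteq\{0,1,\dots\}$ of update times. The algorithm of [1] keeps $y_i(t+1)=y_i(t)$ for $t\notin\mathcal T_i$. For $t\in\mathcal T_i$ it sets
$$y_i(t+1)=(1-\alpha_i)y_i(t)+\alpha_i\tilde y_i(t),\qquad \tilde y_i(t)=g_i\big(\{y_j(t-\tau_j^{(i)}(t))\}_j\big). \tag{2}$$
By convention, $\mathbf y(t)=\mathbf y(0)$ for $t<0$.

*Assumption 2:* Every $\mathcal T_i$ meets every block of $T_0$ consecutive nonnegative slots, and $0\le\tau_j^{(i)}(t)\le T_1$.

The delays may differ between edges, and messages may arrive out of order. Let $\underline\alpha$ and $\bar\alpha$ be the smallest and largest step sizes, and put
$$T=T_0+T_1,\qquad \theta=(1-\bar\alpha)^{T_1},\qquad K=\frac{T/\underline\alpha+\bar\alpha T^2}{1-\bar\alpha},\qquad R=\min_{\mathbf y\in Y^*}\|\mathbf y(0)-\mathbf y\|_\infty.$$
Note that $K\ge\max\{4,T/\underline\alpha\}$.

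### B. Convergence Analysis

*Theorem 1:* There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for all $\boldsymbol\alpha\in(0,1)^N$ and $\mathbf y(0)\in\mathbb R^N$, iteration (2) converges to some $\mathbf y^*\in Y^*$, and
$$\|\mathbf y(t)-\mathbf y^*\|_\infty\le4R\,\mu^{t-t_0}\qquad\text{for all }t\ge0,$$
where
$$\mu=\exp\Big(-\frac{\theta\lambda}{CK\log K}\Big),\qquad t_0=\frac{CK}{\lambda}\Big((R+1)\log\frac K\lambda+\log\frac1{\pi_{\min}}\Big).$$

The starting point affects the transient $t_0$ but not the ratio $\mu$.

The difficulty is that $F(\mathbf y(t))$ need not decrease under delays. We will construct a sequence that stays near the recent iterates and decreases $F$ up to a controlled error. The construction is carried out at every distance $w$, and the estimate at one distance controls the error at the next smaller one.

We use normalized coordinates. Let $U_i(t)$ and $L_i(t)$ be the maximum and minimum of $y_i(u)$ over $t-T_1\le u\le t$. For $\zeta\in\mathbb R$, put
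$$h_i(t)=\tfrac12\big(U_i(t)-L_i(t)\big),\qquad o_i^\zeta(t)=\max\{U_i(t)-\zeta,\ \zeta-L_i(t)\}.$$
Let $\nu=\lambda/(C_0K)$, where the absolute constant $C_0\ge2$ is chosen below. Then $\nu T\le1$. For a sequence of vectors, define
$$\|\mathbf x\|_\nu^2=\sum_{t\ge0}e^{2\nu t}\|\mathbf x(t)\|_\pi^2,$$
and write $\|\mathbf x\|_{\nu,n}$ when the sum stops at $t=n$. Finally, set
$$H(w)=\big\|\chi((\mathbf h-w)_+)\big\|_\nu,\qquad G(w)=\inf_\zeta\big\|\chi((\mathbf o^\zeta-w)_+)\big\|_\nu .$$
Thus $H$ measures recent oscillation in excess of $w$, and $G$ measures distance from a solution in excess of $w$. Both are nonincreasing with values in $[0,\infty]$. Moreover $H\le G$, because $\mathbf h\le\mathbf o^\zeta$.

*Lemma 2:* There are absolute constants $C_0\ge2$ and $C_1\ge1$ such that the following holds with $M=C_1K^2$. Let $w\ge0$, $0<\delta\le1$ and $J=\delta+H(w)+G(w+\delta)$. Then
$$H(w')\le MJ\qquad\text{if }\max\{w-1,(1-\theta)w\}\le w'\le w, \tag{3}$$
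$$G(w)\le MJ/\lambda. \tag{4}$$

It is essential that $\lambda$ does not appear in (3). We first deduce the theorem.

*Proof of Theorem 1:* Let $\mathcal I(t)$ be the smallest interval containing every $y_i(u)$ with $t-T_1\le u\le t$. These intervals are nested, because $g$ preserves cubes, and $|\mathcal I(0)|=2R$. In particular $G(R)=0$. We may assume $R>0$, and we take $\delta=\min\{R,1\}$.

Let $0<w\le W\le w+\delta$. Define $w_0=W$ and $w_{k+1}=\max\{w,(1-\theta)w_k\}$. Then $w_n=w$ for $n=\lceil\theta^{-1}\log(W/w)\rceil$.

Put $J_k=\delta+H(w_k)+G(W)$. We have $G(w_k+\delta)\le G(W)$ and $w_k-w_{k+1}\le1$, so (3) gives $J_{k+1}\le(M+1)J_k$. Also $J_0\le2(\delta+G(W))$. Applying (4) at $w_n$ yields
$$\delta+G(w)\le\Lambda\,(W/w)^p\,(\delta+G(W)),$$
where $p=\theta^{-1}\log(M+1)$ and $\Lambda=2(M+1)(1+M/\lambda)$.

Any $w\in(0,R]$ can be reached from $R$ in $\lceil R\rceil$ decrements of size at most $\delta$. Hence
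$$G(w)\le R\,\Lambda^{\lceil R\rceil}(R/w)^p.$$

Define $t_1$ by $e^{\nu t_1}=\pi_{\min}^{-1/2}\Lambda^{\lceil R\rceil}$. For every $\zeta$ we have $\frac12|\mathcal I(t)|\le\max_io_i^\zeta(t)$. Since $x\le\chi(x)$, it follows that
$$\tfrac12|\mathcal I(t)|\le w+\pi_{\min}^{-1/2}e^{-\nu t}G(w)\le w+Re^{-\nu(t-t_1)}(R/w)^p.$$
For $t\ge t_1$, choose $w=Re^{-\nu(t-t_1)/(p+1)}$. This gives $|\mathcal I(t)|\le4w$. The nested intervals therefore shrink to a point $\zeta^*$, and with $\mathbf y^*=\zeta^*\mathbf 1$,
$$\|\mathbf y(t)-\mathbf y^*\|_\infty\le4Re^{-\nu(t-t_1)/(p+1)}\qquad(t\ge t_1).$$
The error is also at most $2R$ at all times. The theorem follows from $p+1\lesssim\theta^{-1}\log K$ and $\log\Lambda\lesssim\log(K/\lambda)$. ■

*Proof of Lemma 2:* Assume $J<\infty$. The proof has four steps:

(i) We construct a sequence $\mathbf m(t)$ that follows the recent iterates.

(ii) We show that its steps decrease $F$, up to errors controlled by $J$.

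(iii) We bound its residual by that decrease.

(iv) We transfer the bounds back to $\mathbf y$.

*Step (i):* Choose $\zeta$ attaining the infimum in $G(w+\delta)$ to within $\delta$. Subtracting $\zeta$ from all iterates, we may assume $\zeta=0$. Set
$$\mathbf z=\max\{\mathbf 0,\ \mathbf h-w,\ \mathbf o^0-w-\delta\},\qquad \boldsymbol\xi=\mathbf z+8P\chi(\mathbf z).$$
Then $\|\chi(\mathbf z)\|_\nu\le J$ and $\|\boldsymbol\xi\|_\nu\le9J$. By the definition of $\mathbf z$, the interval
$$I_i(t)=[-\delta,\delta]\cap\big[U_i(t)-w-z_i(t),\ L_i(t)+w+z_i(t)\big]$$
is nonempty.

Pick any $m_i(0)\in I_i(0)$. Write $\boldsymbol\rho(t)=\boldsymbol\rho(\mathbf m(t))$, and let $m_i(t+1)$ be the point of $I_i(t+1)$ nearest to $m_i(t)+\alpha_i\rho_i(t)$. Put $\mathbf s(t)=\mathbf m(t+1)-\mathbf m(t)$. By construction,
$$|y_i(u)-m_i(t)|\le w+z_i(t),\qquad t-T_1\le u\le t. \tag{5}$$
Let $t\in\mathcal T_i$. Since $g$ preserves order and commutes with constants, (5) and Lemma 1(a) give
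$$|\tilde y_i(t)-m_i(t)-\rho_i(t)|\le w+\xi_i(t). \tag{6}$$
Combining (2), (5) and (6), we get
$$|y_i(t+1)-m_i(t)-\alpha_i\rho_i(t)|\le w+\xi_i(t). \tag{7}$$

The point $m_i(t)+\alpha_i\rho_i(t)$ lies in $[-\delta,\delta]$. Only the constraints involving $U_i$ and $L_i$ can therefore move it, and
$$\begin{aligned}s_i(t)>\alpha_i\rho_i(t)&\ \Longrightarrow\ m_i(t+1)\le U_i(t+1)-w,\\ s_i(t)<\alpha_i\rho_i(t)&\ \Longrightarrow\ m_i(t+1)\ge L_i(t+1)+w.\end{aligned} \tag{8}$$

*Step (ii):* Whether or not $t\in\mathcal T_i$, (5) and (7) give
$$U_i(t+1)\le m_i(t)+w+\alpha_i(\rho_i(t))_++\xi_i(t).$$
By (8), $s_i\le\alpha_i(\rho_i)_++\xi_i$. In the same way, $s_i\ge-\alpha_i(-\rho_i)_+-\xi_i$.

Let $s_i'$ be the point nearest to $s_i$ on the segment from $0$ to $\alpha_i\rho_i$, and put $q_i=\sqrt{s_i'\rho_i}$. Then
$$|s_i-s_i'|\le\xi_i,\qquad |s_i'|\le\sqrt{\bar\alpha}\,q_i,\qquad |s_i|\le|\rho_i|+\xi_i. \tag{9}$$

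Consider $f(x)=\sinh(x)\sinh(\rho_i-x)$. We have $f(s_i')\ge s_i'(\rho_i-s_i')\ge(1-\bar\alpha)q_i^2$. The numbers $\rho_i,s_i,s_i'$ lie in $[-2,2]$, so between $s_i'$ and $s_i$,
$$|f'(x)|=|\sinh(\rho_i-2x)|\lesssim|\rho_i|+\xi_i.$$
With $\Phi(t)=F(\mathbf m(t))-1$, Lemma 1(b) now yields
$$\tfrac12(1-\bar\alpha)\|\mathbf q(t)\|_\pi^2\le\Phi(t)-\Phi(t+1)+C'\|\boldsymbol\xi(t)\|_\pi\big(\|\boldsymbol\rho(t)\|_\pi+\|\boldsymbol\xi(t)\|_\pi\big)$$
for an absolute constant $C'$.

Multiply by $e^{2\nu t}$ and sum over $0\le t\le n$. Since $\Phi\ge0$, the terms in $\Phi$ total at most $\Phi(0)+2\nu\sum_{t\le n}e^{2\nu t}\Phi(t)$. Writing $X_n=\|\boldsymbol\rho\|_{\nu,n}$ and using Lemma 1(c), we obtain
$$(1-\bar\alpha)\|\mathbf q\|_{\nu,n}^2\lesssim J^2+JX_n+(\nu/\lambda)X_n^2. \tag{10}$$

*Step (iii):* Fix $t\ge T$. With all sums taken over $t-T\le u\le t$, define
$$S_i=\sum_u|s_i(u)|,\qquad \Xi_i=\sum_u\xi_i(u),\qquad Q_i^2=\sum_uq_i(u)^2,\qquad \mathbf V=\mathbf S+32P\mathbf S.$$
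Lemma 1(a), together with $\chi(x)\le4x$ on $[0,2]$, gives $|\boldsymbol\rho(u)-\boldsymbol\rho(t)|\le\mathbf V$ for these $u$. We claim that
$$|\rho_i(t)|\lesssim V_i+\Xi_i/\underline\alpha+Q_i/\sqrt{\underline\alpha}. \tag{11}$$

We may assume $|\rho_i(t)|>2V_i$. We treat $\rho_i(t)<0$; the other sign uses the second line of (8). Then $\rho_i(u)\le-|\rho_i(t)|/2$ throughout the window. We first show that
$$\alpha_i|\rho_i(t)|/2\le S_i+\Xi_i. \tag{12}$$

This is clear if $s_i(t)\le\alpha_i\rho_i(t)$. Otherwise, (8) gives $m_i(t+1)\le y_i(v)-w$ for some $v\in[t+1-T_1,t+1]$. Let $u$ be the last update time of $i$ before $v$. By Assumption 2, $t+1-T\le u\le t$, and $y_i(v)=y_i(u+1)$. Thus (7) gives
$$m_i(t+1)\le m_i(u)+\alpha_i\rho_i(u)+\xi_i(u).$$
Hence $\alpha_i|\rho_i(u)|\le S_i+\Xi_i$, which proves (12).

Next, $|s_i'(u)|=q_i(u)^2/|\rho_i(u)|$, so $S_i\le\Xi_i+2Q_i^2/|\rho_i(t)|$. Substituting this into (12) proves (11).

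We now take norms in (11), regarding $\mathbf V$, $\boldsymbol\Xi$ and $\mathbf Q$ as sequences on $t\ge T$. Since $\nu T\le1$, (9) gives
$$\|\mathbf V\|_{\nu,n}\lesssim T\big(\sqrt{\bar\alpha}\,\|\mathbf q\|_{\nu,n}+J\big),\qquad \|\boldsymbol\Xi\|_{\nu,n}\lesssim TJ,\qquad \|\mathbf Q\|_{\nu,n}^2\lesssim T\|\mathbf q\|_{\nu,n}^2.$$
The slots $t<T$ contribute $O(T\delta^2)$ to $X_n^2$. By (10) and the definitions of $K$ and $\nu$,
$$X_n^2\lesssim\big(\bar\alpha T^2+T/\underline\alpha\big)\|\mathbf q\|_{\nu,n}^2+K^2J^2\lesssim K^2J^2+KJX_n+X_n^2/C_0.$$
No implied constant so far depends on $C_0\ge2$. Fix $C_0$ large enough to absorb the last term. As $X_n$ is finite, $X_n\lesssim KJ$. Letting $n\to\infty$ and using (9), we conclude that
$$\|\boldsymbol\rho\|_\nu+\|\mathbf s\|_\nu\lesssim KJ. \tag{13}$$

*Step (iv):* By (13), $\mathbf m(t)$ converges. Its limit has zero residual, so it equals $\zeta'\mathbf 1$ for some $\zeta'\in[-\delta,\delta]$. Since $|\mathbf m(t)-\zeta'\mathbf 1|\le\sum_{k\ge0}|\mathbf s(t+k)|$,
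$$\|\mathbf m-\zeta'\mathbf 1\|_\nu\le\sum_{k\ge0}e^{-\nu k}\|\mathbf s\|_\nu\lesssim K^2J/\lambda.$$
By (5), $(\mathbf o^{\zeta'}-w)_+\le\mathbf z+|\mathbf m-\zeta'\mathbf 1|$. Also $\chi(z+x)\lesssim\chi(z)+x$ for $z\ge0$ and $0\le x\le2$. This proves (4).

For (3), let
$$E_i(t)=\sum_{u=(t-T_1)_+}^{t}\big(|s_i(u)|+|\rho_i(u)|+\xi_i(u)\big).$$
By (13), $\|\mathbf E\|_\nu\lesssim K^2J$. By (5) and (6), all values $y_i(u)$ and all targets $\tilde y_i(u)$ with $t-T_1\le u\le t$ lie within $w+E_i(t)$ of $m_i(t)$.

For $u<v$ in this window, $y_i(v)$ is a convex combination of $y_i(u)$ and such targets, and $y_i(u)$ has weight at least $\theta$. Thus $|y_i(v)-y_i(u)|\le2(1-\theta)(w+E_i(t))$. It follows that $(\mathbf h-w')_+\le\mathbf E$.

Finally, $w-w'\le1$ implies
$$\chi((h_i-w')_+)\lesssim(h_i-w')_++\chi((h_i-w)_+),$$
as one sees by treating $h_i-w'\le2$ and $h_i-w'>2$ separately. Taking norms gives (3). ■

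*Remark 1: (Step Size Selection)* If a bound on $T$ is known, the choice $\alpha_i=1/(2T)$ gives $\theta\ge1/2$ and $K\le5T^2$. The bound of Theorem 1 is then polynomial in $T$ as well.

### C. Lower Bounds

Fix $A$, $T_0$, $T_1$ and a common step size $\alpha$. Call $\mu\in(0,1]$ *valid* if there is a finite $\Gamma$ such that
$$\|\mathbf y(t)-\mathbf y^*\|_\infty\le\Gamma R\mu^t$$
for all $t\ge0$, all schedules obeying Assumption 2, and all starting points with $R\le1$. Here $\mathbf y^*$ is the limit of the run. Let $\mu_*$ be the infimum of the valid ratios.

*Theorem 2:* Let Assumption 1 hold and let $\alpha_i=\alpha\in(0,1)$ for all $i$.

(a) $\mu_*^{T_0}\ge1-\alpha\lambda$.

(b) If $T_1\ge1$ and $n=\lceil T_1/2\rceil$, then $\mu_*^n\ge1-(1-\alpha)^n$.

(c) If the graph of $A$ is bipartite, then $\mu_*^{T_1+1}\ge1-2(1-\alpha)^{T_1+1}$.

Together with Theorem 1, this shows that for every such matrix
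$$\frac{\theta\lambda}{K\log K}\ \lesssim\ 1-\mu_*\ \le\ \min\{\alpha\lambda,\sqrt\theta\}. \tag{14}$$
In the bipartite case, also $1-\mu_*\le2\theta$.

*Proof:* In normalized coordinates, the Jacobian of $g$ at $\mathbf 0$ is $P$. Fix a schedule, start from $\epsilon\mathbf v(0)$, and let $\epsilon\to0$. Then $\mathbf y(t)/\epsilon$ tends to the solution $\mathbf v(t)$ of (2) with $g$ replaced by $P$. A valid $\mu$ must therefore satisfy
$$\|\mathbf v(t')-\mathbf v(t)\|_\infty\le2\Gamma\|\mathbf v(0)\|_\infty\,\mu^t,\qquad t'\ge t.$$
Each part follows by applying this inequality to a suitable schedule.

(a) Update all nodes without delay at the multiples of $T_0$. Take $\mathbf v(0)\neq\mathbf 0$ with $P\mathbf v(0)=(1-\lambda)\mathbf v(0)$. Then $\mathbf v(kT_0)=(1-\alpha\lambda)^k\mathbf v(0)$.

(b) Update all nodes in every slot. Take $\mathbf v(0)$ to be the first unit vector, and put $\bar v=\sum_i\pi_iv_i$. In slots $0$ and $1$ use current values, except that in slot $1$ one neighbor $j$ of node $1$ reads $v_1(0)$. Then $\bar v(2)-\bar v(1)=\alpha^2\pi_jP_{j1}>0$.

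Put $u_0=1$ and $u_k=2+(k-1)n$ for $k\ge1$. During $u_k\le t<u_{k+1}$, $k\ge1$, let all nodes read $\mathbf v(u_{k-1})$. The delays are at most $2n-1\le T_1$. Since $\pi$ is stationary for $P$,
$$\bar v(u_{k+1})-\bar v(u_k)=-\big(1-(1-\alpha)^n\big)\big(\bar v(u_k)-\bar v(u_{k-1})\big).$$

(c) Let $\mathbf v(0)$ be the $\pm1$ vector of the bipartition, so that $P\mathbf v(0)=-\mathbf v(0)$. Update all nodes in every slot, reading the values from the latest multiple of $T_1+1$. Each period multiplies $\mathbf v$ by $2(1-\alpha)^{T_1+1}-1$. This is the familiar swapping schedule; see [12, §7.1]. ■

*Remark 2: (Extent of Sharpness)* For fixed $\alpha,T_0,T_1$, (14) gives $1-\mu_*=\Theta(\lambda)$ uniformly over all matrices. If $T_1\le T_0$ and $\alpha\le1/(4T)$, then Theorems 1 and 2(a) show that $-\log\mu_*$ has order $\alpha\lambda/T_0$, up to a factor $\log(T_0/\alpha)$. We do not determine the joint dependence on $\theta$ and $\lambda$ when both are small, and we do not claim that $t_0$ is optimal.

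### D. A Bound Without the Spectral Gap

When $\lambda$ is tiny, Theorem 2 rules out fast geometric convergence of $\mathbf y(t)$. A small imbalance can still be reached quickly. Given $\epsilon\in(0,1]$, put
$$\Delta=T_0/\underline\alpha+T_1,\qquad \eta=\frac{\epsilon}{4\Delta}.$$
Alongside (2), let every node maintain
$$\hat y_i(0)=y_i(0),\qquad \hat y_i(t+1)=\max\{\hat y_i(t)-\eta,\ y_i(t+1)\}.$$
This filter sends no messages and does not affect (2). Unlike (2), it needs a slot clock and knowledge of $\Delta$.

*Theorem 3:* Let Assumptions 1 and 2 hold, with $\mathbf y(0)=\mathbf 0$ and $\boldsymbol\alpha\in(0,1]^N$. There is an absolute constant $C$ such that, for every
$$t\ge C\min\Big\{\frac{\Delta}{\epsilon}\,d\log\kappa,\ \ \frac{\Delta^2}{\epsilon^2}\log^2\frac{\kappa\Delta}{\epsilon}\Big\},$$
the vector $\hat{\mathbf y}=\hat{\mathbf y}(t)$ satisfies
$$\mathbf r(\hat{\mathbf y})\le e^{\epsilon/2}\mathbf c(\hat{\mathbf y}),\qquad \|\mathbf r(\hat{\mathbf y})-\mathbf c(\hat{\mathbf y})\|_1\le\epsilon F(\hat{\mathbf y}).$$

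One slot costs at most a constant times the number of nonzero entries of $A$. For bounded $\Delta$, the first term matches the corresponding cycle count of [7], and the second matches it up to logarithmic factors, although the information is now outdated.

The proof uses the original coordinates and the following level-set estimate.

*Lemma 3:* For $0<\beta\le1/2$ there is $\mathbf x\le\mathbf 0$ with $\boldsymbol\rho(\mathbf x)\ge-\beta\mathbf 1$ and $\|\mathbf x\|_\infty\le\beta^{-1}\log^2(3\kappa/\beta)$.

*Proof:* The set $\{\mathbf x\le\mathbf 0:g(\mathbf x)\ge\mathbf x-\beta\mathbf 1\}$ is closed, meets $Y^*$, and is stable under entrywise maxima. It therefore has a greatest element $\mathbf x$. If $x_i<0$, then $\rho_i(\mathbf x)=-\beta$, since otherwise $x_i$ could be raised. That is, $c_i=e^{-2\beta}r_i$ at such nodes.

Let $\Sigma=\sum a_{ij}$ and $f(\ell)=\sum_{i:\,x_i<-\ell}r_i(\mathbf x)$. For $\ell,\ell'\ge0$, consider the edges $(i,j)$ with $x_i<-\ell-\ell'$. Those with $x_j<-\ell$ have total scaled weight at most $e^{-2\beta}f(\ell)$. Each of the others has scaled weight at most $a_{ij}e^{-\ell'}$. Hence
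$$f(\ell+\ell')\le e^{-2\beta}f(\ell)+e^{-\ell'}\Sigma.$$
Since $1-e^{-2\beta}\ge\beta$, the case $\ell=\ell'=0$ gives $f(0)\le\Sigma/\beta$. Iterating, we get
$$f(k\ell')\le(e^{-2\beta k}+e^{-\ell'})\Sigma/\beta.$$
Take $\ell'=\log(3\kappa/\beta)$ and $k=\lceil\ell'/(2\beta)\rceil\le\ell'/\beta$. Then $f(k\ell')\le\frac23a_{\min}$.

If the smallest coordinate $x_i$ were below $-k\ell'$, we would have $f(k\ell')\ge r_i\ge c_i\ge a_{\min}$, a contradiction. ■

*Proof of Theorem 3:* We have $\hat y_i=\max_{0\le v\le t}\{y_i(v)-\eta(t-v)\}$. Consequently, $\mathbf y(v)\le\hat{\mathbf y}+\eta(t-v)\mathbf 1$ for all $v\le t$, including negative $v$. Fix $i$ and a maximizing time $v$.

Suppose that $i$ has updated before $v$, and let $u\ge v-T_0$ be its last such update. Then $y_i(v)=y_i(u+1)$, and monotonicity of $g$ gives
$$\hat y_i+\eta(t-v)\le(1-\alpha_i)\big(\hat y_i+\eta(t-u)\big)+\alpha_i\big(g_i(\hat{\mathbf y})+\eta(t-u+T_1)\big).$$
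Thus $\rho_i(\hat{\mathbf y})\ge-\eta\Delta=-\epsilon/4$, which means $r_i\le e^{\epsilon/2}c_i$.

In the remaining case, $v<T_0$ and $y_i(v)=0$, so
$$y_i(t)\le\hat y_i\le-\eta(t-T_0). \tag{15}$$
To exclude this, take any $\beta\ge0$ and $\mathbf x\le\mathbf 0$ with $\boldsymbol\rho(\mathbf x)\ge-\beta\mathbf 1$. Induction on $t$ in (2) shows that $\mathbf y(u)\ge\mathbf x-\beta t\mathbf 1$ for all $u\le t$.

With $\beta=0$ and the point of $Y^*$ whose largest coordinate is $0$, (1) contradicts (15) once $t>T_0+\eta^{-1}d\log\kappa$. With $\beta=\eta/2$, Lemma 3 contradicts (15) once $t>2T_0+4\eta^{-2}\log^2(6\kappa/\eta)$. As $T_0\le\Delta$ and $\kappa\ge2$, this proves the first assertion.

Finally, $\sum_ir_i=\sum_ic_i=F$, so
$$\|\mathbf r-\mathbf c\|_1=2\sum_i(r_i-c_i)_+\le2(1-e^{-\epsilon/2})F\le\epsilon F.\qquad■$$

## V. Application to Epidemic Control

Consider the mean-field SIS model on a strongly connected network, with infection rates $\beta_{ij}$ and unit curing costs $\omega_i>0$. Put $a_{ij}=\omega_i\beta_{ij}$. By [1], [4], the cheapest curing rates that keep the model at or below its epidemic threshold are $r_i(\mathbf y^*)/\omega_i$.

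For any $\mathbf y$, the rates $r_i(\mathbf y)/\omega_i$ place the model exactly at the threshold, because $e^{-\mathbf y}$ is a positive null vector of the linearized dynamics. Their total cost is $F(\mathbf y)$.

Let $0<\epsilon\le\min\{R,1\}$. By Theorem 1, after
$$t_0+O\Big(\frac{K\log K}{\theta\lambda}\log\frac{4R}{\epsilon}\Big)$$
slots, every curing rate defined by $\mathbf y(t)$ is within a factor $e^{2\epsilon}$ of its optimal value. By Lemma 1(c), the cost is then optimal up to a factor $1+O(\epsilon^2)$.

## VI. Examples

Fix a common step size $\alpha$ and the bounds $T_0,T_1$.

*Example 1:* On a directed cycle with arbitrary positive weights, the balanced matrix has equal weights. So $P$ is the simple random walk, and (14) gives $1-\mu_*=\Theta(N^{-2})$. The rate guaranteed in [1] is at most $2^{1-N}$.

*Example 2:* Suppose that $a_{ij}>0$ exactly when $a_{ji}>0$, as on a line. On every edge,
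$$b_{ij}+b_{ji}\ge2\sqrt{a_{ij}a_{ji}}/F^*\ge2/\kappa.$$
Hence $\pi_{\min}\ge1/\kappa$. Applying Cauchy–Schwarz along a shortest path between the extreme coordinates of a vector gives $\lambda\ge1/(\kappa d)$. From $\mathbf y(0)=\mathbf 0$, (1) gives $R\le d\log\kappa$.

Theorem 1 therefore yields error at most $\epsilon$ in time polynomial in $\kappa$, $d$ and $\log(1/\epsilon)$. When the ratios of the positive entries are polynomially bounded in $N$, this time is polynomial in $N$, in agreement with the experiments of [1].
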